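# On the dimension-free complexity of nonmonotone inclusions with an unknown defect of finite rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium and min-max models can fail to be monotone because of a few hidden quantities. We consider a Lipschitz operator on a Hilbert space that points outward outside a ball and is $(\rho V,\mathrm{Id})$-hypomonotone for an unknown, possibly nonlinear, Lipschitz map $V$ with values in $\mathbb R^k$. If either $V$ or the operator has a Lipschitz derivative, a randomized algorithm built from warped proximal steps finds a point of residual $\varepsilon$. For fixed $k$ and fixed problem constants it uses $\varepsilon^{-O(k+1)}$ evaluations and real or vector operations, whatever the dimension. No Minty-type condition is needed. For a bounded linear $V$, we show that this class is solvable with a bounded number of evaluations at every accuracy if and only if $V$ is compact, and with polynomially many if and only if $V$ has finite rank.

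## 1. Introduction

An inclusion problem in a real Hilbert space $\mathcal H$ asks to

$$\text{find } x\in\mathcal H \text{ such that } 0\in Ax. \tag{1.1}$$

For monotone $A$, its complexity is polynomial in the inverse accuracy and independent of the dimension. For general Lipschitz $A$, it is exponential in the dimension [13, 23], even when $A$ comes from a min-max problem [4]. The question is how much monotonicity can be given up.

Papadimitriou and Vu [20] measure the loss of monotonicity by two maps. They call $A$ $(\rho V,W)$-hypomonotone if

$$\langle x-y\mid Wu-Wv\rangle+\rho\|Vx-Vy\|^2\ge0\qquad\text{whenever } u\in Ax,\ v\in Ay. \tag{1.2}$$

We refer to $V$ as the *defect* and to $W$ as the *kernel*. In [20] this property is imposed on $A^{-1}$, and the warped proximal iteration is then governed by an averaged operator. In particular, $W(\operatorname{zer}A)$ is convex. Yet the motivating example of [20], a quadratic program with negative eigenvalues, always satisfies (1.2) for the KKT operator $A$ itself, with $W=\mathrm{Id}$ and with the rank of $V$ equal to the number of negative eigenvalues. When (1.2) is imposed on $A$, there may be many isolated zeros, and the argument by averagedness is lost.

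In this paper we determine when this class can be solved efficiently. We consider Lipschitz operators that point outward outside a ball, and obtain the following.

1. Let $W=\mathrm{Id}$, let $V$ be Lipschitz with values in $\mathbb R^k$, and suppose that $V$ or the operator has a Lipschitz derivative. For each fixed $k$, the problem is solvable at a dimension-free cost polynomial in $1/\varepsilon$, by a randomized algorithm that **has no access to $V$** (Theorem 4).
2. For $W=\mathrm{Id}$ and bounded linear $V$, the exponent must grow linearly with the rank (Theorem 5). Hence finite rank is necessary and sufficient for polynomial complexity, and compactness for finite complexity (Corollary 6).
3. The upper bound extends to two classes of set-valued operators with bounded domain (Corollary 7). In $\mathbb R^n$, with $V$ smooth, it extends to an unknown smooth and strongly monotone kernel $W$, at a cost polynomial in $n$ for fixed $k$ (Theorem 9).

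The main difficulty is that $V$ is unknown. If a linear $V$ is given, one can put a grid on its $k$ coordinates and solve monotone problems in the others. A learning method, however, typically sees only gradients, and the statistics through which a model feeds back on itself may be hidden and nonlinear. Even fitting a linear defect of rank one to observed values is NP-hard (Remark 2). Our algorithm never estimates $V$, which appears only in the analysis of its running time.

## 2. Background, Notation and Preliminary Results

We write $\mathbb B(b)$ for the closed ball of radius $b$ about $0$, $P_C$ for the projection onto a closed convex set $C$, and $DG$ for the derivative of $G$. Standard facts on monotone operators are taken from [3]. The cost model and the classical theorems that we use are stated in Appendix A. All constants hidden in $O(\cdot)$ are absolute.

Until Section 4, $A=F$ is single-valued, and

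$$F\colon\mathcal H\to\mathcal H\text{ is 1-Lipschitz},\qquad \langle Fx\mid x\rangle\ge0\ \text{ whenever }\|x\|\ge1. \tag{2.1}$$

A Lipschitz constant $L$ and a radius $R_0$ are reduced to this case by considering $x\mapsto F(R_0x)/(LR_0)$. Testing (2.1) at $-F0/\|F0\|$ shows that $\|F0\|\le1$.

Given $\varepsilon\in\,]0,1[$ and a 1-Lipschitz map $V\colon\mathcal H\to\mathbb R^k$, we only need the following consequence of $(\rho V,\mathrm{Id})$-hypomonotonicity:

$$\langle x-y\mid Fx-Fy\rangle\ge-\rho\|Vx-Vy\|\,\|x-y\|-\frac\varepsilon8\|x-y\|^2\qquad(x,y\in\mathcal H). \tag{2.2}$$

The next lemma collects facts on Gaussian smoothing, in the spirit of [19]. Part (iii), the usual bound for a least-squares error by a Gaussian width, is what removes the dimension from our estimates.

**Lemma 1** *Let $N\colon\mathbb R^n\to\mathbb R^n$ be 2-Lipschitz, let $s\in\,]0,1]$, let $\xi$ be a standard Gaussian vector, and set $Gx=\mathbb E\,N(x+s\xi)$.*

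(i) *$G$ is 2-Lipschitz and $DG$ is $(2/s)$-Lipschitz.*

(ii) *Let $\eta,p\in\,]0,1[$. From $1+\lceil(12n/(p\eta))^2\rceil$ evaluations of $N$, each with error at most $sp\eta/(6\sqrt n)$, one obtains estimates of $Gx$ and $DG(x)$ whose errors are both at most $\eta$ with probability at least $1-p$.*

(iii) *If $C$ is the convex hull of at most $2m$ points of $\mathbb B(b)$, then for every $x$,*
$$\mathbb E\|P_C(x+s\xi)-P_Cx\|^2\le sb\sqrt{2\ln(2m)}.$$

Proof. See Appendix B.1. □

**Remark 2** (i) *Rank one already goes beyond the weak Minty condition. The map $Fx=x-2\tanh x$ on $\mathbb R$ has three simple zeros. If $x^*$ is one of them, the inequality $(x-x^*)Fx\ge-\rho'|Fx|^2$ fails near the other two, for every $\rho'$.*

(ii) *It is NP-hard to decide whether an operator with a given finite graph is $(\rho V,\mathrm{Id})$-hypomonotone for a given $\rho$ and some linear $V$ of rank one with $\|V\|\le1$. See Appendix B.2.*

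## 3. Main Algorithm

The core of the method is a search for a zero of $G+\lambda_0\mathrm{Id}$, where $G\colon\mathbb R^n\to\mathbb R^n$ is smooth and $\lambda_0\in\,]0,1]$. It explores the approximate zeros of

$$H(x,\lambda)=Gx+\lambda x\quad\text{on}\quad Z=\mathbb B(b)\times[\lambda_0,4].$$

Fix an integer $\kappa\ge\max\{10,b,k+1\}$, and set $r=\kappa^{-7}$ and $\eta=\kappa^{-14}$. We use an oracle that returns $Gx$ and $DG(x)$ with errors at most $\eta$. At $z\in Z$ it yields estimates $h_z$ of $Hz$ and $J_z$ of $DH(z)$ with the same accuracy.

**Warped proximal search.**

1. Starting from $x=0$, apply $x\leftarrow P_{\mathbb B(b)}(x-h_{(x,4)}/4)$ a total of $\kappa^2$ times. Set $S=\{(x,4)\}$.
2. While $S$ has an unprocessed point $z$, process it as follows.
   - Let $W_z$ be the spectral projector of $J_z^*J_z$ for the eigenvalues smaller than $(2\kappa)^{-2}$, and set $A_zd=J_z^*(h_z+J_zd)$.
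   - Fix an orthonormal basis of $\operatorname{ran}W_z$. For each $w\in\operatorname{ran}W_z$ whose coordinates are multiples of $\eta/\kappa$ in $[-3r,3r]$, compute
$$d=(W_z+A_z)^{-1}(W_zw),\qquad z'=P_Z(z+d). \tag{3.1}$$
   - Add $z'$ to $S$ if $\|h_{z'}\|\le\kappa^{-9}$ and $\operatorname{dist}(z',S)>r$.
3. Return the first component of a point of $S$ with the smallest $\lambda$.

The method relates to earlier work as follows.

(i) Step (3.1) is a warped proximal step [7] with a degenerate kernel [5], applied to a monotone Gauss–Newton model. Existing analyses of proximal and splitting methods without monotonicity use cohypomonotonicity and its variants [20, 21], monotonicity with respect to a given kernel [17], or weak Minty and related inequalities at a solution [2, 9, 10]. We assume none of these.

(ii) Low rank has been exploited for quadratic programs [24] and bimatrix games [1, 15], where the relevant directions can be read from the input. Exact solutions are hard already at small rank: KKT points of quadratic programs with two negative eigenvalues are CLS-complete to compute [25]. To our knowledge, no polynomial bound was known for a black-box operator with an unknown defect, even for $k=1$.

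(iii) Continuation rests on Browder's theorem [6]; see also [8]. Covering a solution set by local models is familiar from [12]. Counting solutions through finitely many observables is in the spirit of determining modes [11].

(iv) The outer loop below is a form of simplicial decomposition [16], and its subproblems are written with Robinson's normal map [22]. The lower bound adapts the hidden path of Hirsch, Papadimitriou and Vavasis [13], for which Rubinstein [23] gave a Euclidean version.

**Proposition 3** *Suppose that*

(a) *$G$ is 2-Lipschitz and $DG$ is $\kappa$-Lipschitz;*

(b) *$\langle Gx\mid x\rangle+\lambda_0\|x\|^2>0$ whenever $\|x\|=b$;*

(c) *there is a 1-Lipschitz map $U\colon\mathbb R^n\to\mathbb R^k$ such that, for all $x,y\in\mathbb R^n$ and $\lambda\in[\lambda_0,4]$,*
$$\|x-y\|\le\kappa\big(\|Gx-Gy+\lambda(x-y)\|+\|Ux-Uy\|\big).$$

*Then the search returns $x\in\mathbb B(b)$ with $\|Gx+\lambda_0x\|\le1/\kappa$. It makes at most $\kappa^{22(k+1)}$ oracle calls and $(n\kappa^{k+1})^{O(1)}$ other operations.*

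Proof. See Appendix C.1. □

To treat $F$ on $\mathcal H$, set $T=F+\varepsilon\,\mathrm{Id}$, $R=512\varepsilon^{-6}$ and $\sigma=\varepsilon^3/32$. The outer loop starts from $x_0=0$, computes $t_j=Tx_j$, and stops as soon as $\|t_j\|\le\varepsilon$. For $j\ge1$, it runs the search in $\operatorname{span}\{t_0,\dots,t_{j-1}\}$ to find $x_j$ such that

$$\|x_j\|\le1,\qquad \langle t_j\mid x_j-x_i\rangle\le\sigma,\qquad |\langle t_j\mid t_i\rangle|\le4/R\qquad(i<j). \tag{3.2}$$

The map $G$ used for this purpose is specified in Appendix C.2. Our main result is the following.

**Theorem 4** *Let $F$ satisfy (2.1) and (2.2), with $V\colon\mathcal H\to\mathbb R^k$ 1-Lipschitz. Assume one of the following.*

*(c1) $V$ has a $\beta$-Lipschitz derivative. This holds with $\beta=0$ if $V$ is linear.*

*(c2) $F$ has a $\beta$-Lipschitz derivative.*

*Set $K=2+k+\rho+\beta+1/\varepsilon$. Given only $k,\rho,\beta,\varepsilon$ and evaluations of $F$, the algorithm performs $K^{O(k+1)}$ operations and, with probability at least $1/2$, returns $x\in\mathbb B(1)$ with $\|Fx\|\le2\varepsilon$. Under (c2) it is deterministic and always succeeds.*

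Proof. See Appendix C.2. □

The output can be checked with one evaluation, so repetition makes the failure probability exponentially small.

Now fix $\rho>0$ and a bounded linear $V\colon\mathcal H\to\mathcal H$. Let $\mathsf C(\varepsilon)$ be the least number of evaluations with which a randomized algorithm finds $x$ with $\|Fx\|\le\varepsilon$, with probability at least $1/2$, for every $(\rho V,\mathrm{Id})$-hypomonotone $F$ satisfying (2.1). The algorithm may know $V$. Let $\mathsf N(\tau)$ be the rank of the spectral projector of $\rho V^*V$ for $]\tau,+\infty[$.

**Theorem 5** *There is an absolute constant $c>0$ such that, for $\tau\in\,]0,1]$, every integer $k$ with $11\le k\le\mathsf N(\tau)$, and $0<\varepsilon\le c\tau$,*
$$\mathsf C(\varepsilon)\ge(c\tau/\varepsilon)^{k/20}.$$

Proof. See Appendix C.3. □

**Corollary 6** *Let $V$ be bounded and linear, and let $\rho>0$.*

(i) *$\mathsf C(\varepsilon)$ is finite for every $\varepsilon>0$ if and only if $V$ is compact.*

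(ii) *$\mathsf C(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $V$ has finite rank.*

(iii) *If $V$ has finite rank $k\ge11$, then $\mathsf C(\varepsilon)=\varepsilon^{-\Theta(k)}$ as $\varepsilon\to0$.*

*The upper bounds also hold for the total number of operations of an algorithm that knows only $\mathsf N(\varepsilon/16)$ and $\rho\|V\|^2$.*

Proof. See Appendix C.4. □

We have not optimized the exponents, and we make no claim of practical speed. We do not know whether Theorem 4 holds when both $F$ and a nonlinear $V$ are merely Lipschitz.

## 4. Applications

### 4.1. Set-valued inclusions

**Corollary 7** *Let $A\colon\mathcal H\to2^{\mathcal H}$ have its domain in $\mathbb B(D)$, with $D\ge1$, and let $\varepsilon\in\,]0,1[$. In each case below, a pair $(x,u)\in\operatorname{gra}A$ with $\|u\|\le\varepsilon$ is found with probability at least $1/2$ in $K^{O(k+1)}$ operations, without access to $V$.*

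(i) *$A=F+M$, where $M$ is maximally monotone, $F\colon\mathcal H\to\mathcal H$ is $L$-Lipschitz with $L\ge1$, and*
$$\langle x-y\mid Fx-Fy\rangle\ge-\rho\|Vx-Vy\|\,\|x-y\|\qquad(x,y\in\mathcal H) \tag{4.1}$$
*for a 1-Lipschitz $V\colon\mathcal H\to\mathbb R^k$ with $\beta$-Lipschitz derivative. The algorithm evaluates $F$ and resolvents of $M$, and $K=2+k+\rho+\beta+L+D+\|F0\|+1/\varepsilon$.*

(ii) *$A$ is maximally $(\rho V,\mathrm{Id})$-hypomonotone for a bounded linear $V$ of rank $k$. The algorithm evaluates $(\mathrm{Id}+\gamma A)^{-1}$ for one $\gamma>0$ with $2\gamma\rho\|V\|^2\le1$, and $K=2+k+D/(\gamma\varepsilon)$.*

Proof. See Appendix D.1. □

### 4.2. Games with hidden feedback and min-max problems

Suppose that $Fx=\Phi(Vx,x)$, where $\Phi(t,\cdot)$ is monotone for each $t\in\mathbb R^k$ and $\Phi(\cdot,x)$ is $\rho$-Lipschitz for each $x$. This describes a game that becomes monotone once $k$ statistics of the players' decisions are frozen. Inserting $\Phi(Vx,y)$ between $Fx$ and $Fy$ gives (4.1). Thus, for $F$ and $V$ as regular as in Corollary 7(i), approximate equilibria on a bounded closed convex set can be computed from values of $F$ and projections. Neither $\Phi$ nor $V$ is needed. Here is a special case.

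**Corollary 8** *Let $X$ and $Y$ be nonempty bounded closed convex subsets of Hilbert spaces, and let*
$$f(x,y)=\ell(x,y)+\varphi(V(x,y)),$$
*where $\ell$ is convex–concave, $V$ is bounded linear with values in $\mathbb R^k$, and $\ell$ and $\varphi$ have globally Lipschitz gradients. For fixed $k$ and fixed problem constants, $\varepsilon^{-O(k+1)}$ operations suffice to find, with probability at least $1/2$, a point of $X\times Y$ at which*
$$\operatorname{dist}\big(0,(\nabla_xf,-\nabla_yf)+N_{X\times Y}\big)\le\varepsilon,$$
*where $N_{X\times Y}$ is the normal cone. The algorithm uses only $\nabla f$ and projections, and is not given the decomposition of $f$.*

Proof. See Appendix D.2. □

### 4.3. Unknown kernels

In finite dimension, the kernel in (1.2) may be unknown as well.

**Theorem 9** *Let $\mathcal H=\mathbb R^n$ and $\varepsilon\in\,]0,1[$. Let $F$ satisfy (2.1) and be $(\rho V,W)$-hypomonotone. Suppose that $V\colon\mathbb R^n\to\mathbb R^k$ and $W\colon\mathbb R^n\to\mathbb R^n$ are 1-Lipschitz with $\beta$-Lipschitz derivatives, and that $W$ is $\mu$-strongly monotone. Given these constants and evaluations of $F$ alone, one finds $x$ with $\|Fx\|\le2\varepsilon$, with probability at least $1/2$, in*
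$$(2+n+k+\rho+\beta+1/\mu+1/\varepsilon)^{O(k+1)}$$
*operations.*

Proof. See Appendix D.3. □

## Appendix A. Definitions

**Definition 10** *An operator is maximally $(\rho V,W)$-hypomonotone if it satisfies (1.2) and no operator with a strictly larger graph does.*

**Definition 11** *An operation is one of the following: an evaluation of a given operator or resolvent; a linear combination or inner product of two vectors of $\mathcal H$; an arithmetic operation, square root or comparison of real numbers; or the drawing of a standard Gaussian number. Diagonalizing a symmetric $n\times n$ matrix counts as $n^3$ operations.*

Our bounds thus concern real arithmetic and not bit complexity. We use three classical results.

- **Browder's theorem** [6]. Let $X\subset\mathbb R^n$ be nonempty, compact and convex, and let $\Psi\colon X\times[a,a']\to X$ be continuous. Then $\{(x,\lambda):\Psi(x,\lambda)=x\}$ has a connected subset that meets both $X\times\{a\}$ and $X\times\{a'\}$.
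- **The Borsuk–Ulam theorem.** A continuous map from a sphere in $\mathbb R^{k+1}$ to $\mathbb R^k$ takes the same value at two antipodal points.
- **The Frank–Wolfe bound** [14]. For a polytope $C$ given by its vertices, $t$ Frank–Wolfe steps on $\frac12\|\cdot-z\|^2$ give a point of $C$ within $2\operatorname{diam}(C)/\sqrt t$ of $P_Cz$.

## Appendix B. Proofs of Section 2

### B.1. Proof of Lemma 1

Proof. (i) Averaging preserves the Lipschitz constant. Differentiating the Gaussian density and using $\mathbb E\xi=0$ gives

$$DG(x)=s^{-1}\mathbb E\big[N(x+s\xi)\xi^\top\big]=s^{-1}\mathbb E\big[(N(x+s\xi)-Nx)\xi^\top\big]. \tag{B.1}$$

For a unit vector $d$, the first expression yields
$$\|(DG(x)-DG(y))d\|\le(2/s)\|x-y\|\,\mathbb E|\langle\xi\mid d\rangle|\le(2/s)\|x-y\|.$$

(ii) Average $m=\lceil(12n/(p\eta))^2\rceil$ independent samples of $N(x+s\xi)$ and of the last expression in (B.1). The two variances are at most $4n$ and $4\mathbb E\|\xi\|^4\le12n^2$, the latter in Frobenius norm. If each evaluation has error at most $\nu$, the expected sum of the two errors is at most $6n/\sqrt m+3\nu\sqrt n/s$. For the stated $m$ and $\nu$ this is at most $p\eta$. Markov's inequality concludes.

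(iii) Since $P_C$ is firmly nonexpansive and $\mathbb E\xi=0$,
$$\mathbb E\|P_C(x+s\xi)-P_Cx\|^2\le s\,\mathbb E\langle\xi\mid P_C(x+s\xi)\rangle\le s\,\mathbb E\max_{y\in C}\langle\xi\mid y\rangle.$$
The last maximum is taken over at most $2m$ centered Gaussian variables of variance at most $b^2$. Its expectation is therefore at most $b\sqrt{2\ln(2m)}$. □

### B.2. Proof of Remark 2(ii)

Proof. Deciding whether a 3-uniform hypergraph on $\{1,\dots,n\}$ is 2-colorable is NP-complete [18]. Let $d_1,d_2,\dots$ list the basis vectors $e_i$ and, for each edge $\{a,b,c\}$, the vector $e_a+e_b-2e_c$. With $y_j=20je_1$, let the graph consist of the pairs
$$(y_j,y_j)\quad\text{and}\quad(y_j+d_j,\ y_j-d_j/\|d_j\|^2).$$

Pairs with different indices are monotonically related. For $\rho=n$ and $V=\langle v\mid\cdot\rangle$, condition (1.2) therefore says that $n\langle v\mid d_j\rangle^2\ge1$ for all $j$. Together with $\|v\|\le1$, the conditions from the $e_i$ force $\sqrt n\,v\in\{-1,1\}^n$. The remaining conditions then say that no edge is monochromatic. □

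## Appendix C. Proofs of Section 3

### C.1. Proof of Proposition 3

Proof. By (a) and $b\le\kappa$, both $H$ and $DH$ are $2\kappa$-Lipschitz on $Z$.

*Step 1: a connected set of zeros.* Apply Browder's theorem to $(x,\lambda)\mapsto P_{\mathbb B(b)}(x-H(x,\lambda))$. A fixed point with $\|x\|=b$ would satisfy $\langle H(x,\lambda)\mid x\rangle\le0$, contrary to (b). Hence there is a connected set $\Gamma\subset Z$ of zeros of $H$ that meets the levels $\lambda=\lambda_0$ and $\lambda=4$.

At $\lambda=4$ the zero is unique, since $-G/4$ is a contraction with factor $1/2$. The first point of $S$ is within $2^{-\kappa^2}b+\eta/2\le\eta$ of this zero. In view of the acceptance test, every $z\in S$ therefore satisfies

$$\|Hz\|\le2\kappa^{-9}. \tag{C.1}$$

*Step 2: $S$ is small.* Set $\hat U(x,\lambda)=(Ux,\lambda)\in\mathbb R^{k+1}$. For $z=(x,\lambda)$ and $z'=(y,\lambda')$ in $Z$,
$$Gx-Gy+\lambda(x-y)=Hz-Hz'-(\lambda-\lambda')y.$$
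Hence (c) gives
$$\|z-z'\|\le\kappa\|Hz-Hz'\|+2\kappa^2\|\hat Uz-\hat Uz'\|.$$

Distinct points of $S$ are more than $r=\kappa^{-7}$ apart. By (C.1), their images under $\hat U$ are more than $\kappa^{-10}$ apart. Since $\hat U(Z)$ has diameter at most $3\kappa$, comparing volumes yields

$$|S|\le(1+6\kappa^{11})^{k+1}\le\kappa^{12(k+1)}. \tag{C.2}$$

*Step 3: each kernel has rank at most $k+1$.* Otherwise, at some $z=(x,\lambda)$, the subspace $\{d:(d,0)\in\operatorname{ran}W_z\}$ has dimension at least $k+1$. By the Borsuk–Ulam theorem, for every $t>0$ it contains $d$ with $\|d\|=t$ and $U(x+d)=U(x-d)$. Since $\|J_z(d,0)\|\le t/(2\kappa)$, condition (c) and Taylor's formula give
$$2t\le\kappa\|H(x+d,\lambda)-H(x-d,\lambda)\|\le t+2\kappa\eta t+\kappa^2t^2.$$
This is false for small $t$.

Each point of $S$ thus generates at most $(6\kappa^8+1)^{k+1}\le\kappa^{9(k+1)}$ candidates. Together with (C.2), this proves termination and the stated costs.

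*Step 4: the final set $S$ covers $\Gamma$.* We claim that every zero $\zeta\in Z$ of $H$ satisfies

$$\operatorname{dist}(\zeta,S)<3r\quad\Longrightarrow\quad\operatorname{dist}(\zeta,S)\le2r. \tag{C.3}$$

Choose $z\in S$ such that $d^*=\zeta-z$ has norm less than $3r$, and set $e=h_z+J_zd^*$. Since $H\zeta=0$ and $r^2=\eta$,
$$\|e\|\le\eta+3r\eta+9\kappa r^2\le\kappa^{-12}.$$
Some $w$ in the grid satisfies $\|w-W_zd^*\|\le\eta$. For this $w$, the vector $d$ in (3.1) satisfies
$$d-d^*=(W_z+J_z^*J_z)^{-1}\big(W_z(w-d^*)-J_z^*e\big).$$
The inverse exists by the definition of $W_z$, and a singular value decomposition of $J_z$ shows that
$$\|(W_z+J_z^*J_z)^{-1}W_z\|\le1,\qquad\|(W_z+J_z^*J_z)^{-1}J_z^*\|\le2\kappa.$$

It follows that $\|z'-\zeta\|\le\eta+2\kappa^{-11}\le3\kappa^{-11}$, and so $\|h_{z'}\|\le6\kappa^{-10}+\eta\le\kappa^{-9}$. Thus $z'$ was either added to $S$ or was already within $r$ of $S$. This proves (C.3).

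By (C.3), the set $\{\zeta\in\Gamma:\operatorname{dist}(\zeta,S)\le2r\}$ is open and closed in $\Gamma$. It is nonempty by Step 1, so it equals $\Gamma$. The selected point $(x,\lambda)\in S$ therefore has $\lambda\le\lambda_0+2r$, and
$$\|Gx+\lambda_0x\|\le2\kappa^{-9}+2rb\le1/\kappa.\qquad\square$$

### C.2. Proof of Theorem 4

Proof. The map $T$ is 2-Lipschitz, and $\|Tx\|\le3$ on $\mathbb B(1)$. If the outer loop stops at $x_j$, then $\|Fx_j\|\le2\varepsilon$.

*Step 1: the number of rounds.* Suppose that (3.2) holds in each round. Partition $V(\mathbb B(1))$ into $K^{O(k)}$ cells of diameter at most $\varepsilon^3/(64(1+\rho))$.

Let $i<j$ be indices at which the loop does not stop, with $Vx_i$ and $Vx_j$ in the same cell. Then $\|t_i-t_j\|^2\ge2\varepsilon^2-8/R\ge\varepsilon^2$, so $\|x_i-x_j\|\ge\varepsilon/2$. By (2.2),
$$\langle t_i-t_j\mid x_i-x_j\rangle\ge\frac{7\varepsilon^3}{32}-\frac{\varepsilon^3}{32}.$$
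Since $x_0=0$, (3.2) gives $\langle t_i\mid x_i\rangle\le\sigma$. It also gives $\langle t_j\mid x_j-x_i\rangle\le\sigma$. Hence
$$-\langle t_i\mid x_j\rangle\ge\varepsilon^3/8.$$

If $q$ indices $i<j$ lie in this cell, summing over them gives
$$\frac{q\varepsilon^3}8\le\Big\|\sum_it_i\Big\|\le\sqrt{9q+4q^2/R},$$
whence $q\le1152\varepsilon^{-6}$. The loop therefore stops within $m=K^{O(k+1)}$ rounds, where $m$ depends only on $k,\rho,\varepsilon$.

It remains to achieve (3.2). Identify $E=\operatorname{span}\{t_i:i<j\}$ with $\mathbb R^n$, $n\le m$, by Gram–Schmidt. The map $F_E=P_EF|_E$ satisfies (2.1) and (2.2) on $E$.

*Step 2: case (c2).* Apply Proposition 3 with $G=F_E$, $\lambda_0=\varepsilon$, $b=1$ and $U=V|_E$. Condition (a) holds if $\kappa\ge\beta$, and (b) follows from (2.1). Condition (c) follows from (2.2) if $\kappa\ge2(1+\rho)/\varepsilon$. Forward differences provide the oracle with $n+1$ evaluations of $F$.

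The output satisfies $\|x_j\|\le1$ and $\|P_Et_j\|\le1/\kappa$. Since $x_j$ and all earlier $x_i,t_i$ lie in $E$, this implies (3.2) if $\kappa\ge\max\{2/\sigma,R\}$. We may take $\kappa=K^{O(1)}$, which proves the theorem in this case.

*Step 3: the smoothed normal map in case (c1).* Let $C=\operatorname{conv}\{\pm Rt_i:i<j\}\subset\mathbb B(3R)$ and $P=P_C$. Set
$$\gamma=\frac{\varepsilon}{4(1+\rho)^2},\qquad\lambda_0=\gamma\varepsilon,\qquad\omega=\min\Big\{\frac{\varepsilon}{16(1+\rho\beta)},\frac{\gamma\sigma}{36R}\Big\},\qquad s=\frac{\omega^2}{3R\sqrt{2\ln(2m)}}.$$
On $E$, define
$$N=\gamma F_EP+\mathrm{Id}-P,\qquad Gz=\mathbb E\,N(z+s\xi),\qquad\bar Pz=\mathbb E\,P(z+s\xi),\qquad U=V\circ\bar P.$$
The map $N$ is 2-Lipschitz and $U$ is 1-Lipschitz. By Lemma 1(iii),

$$\mathbb E\|P(z+s\xi)-\bar Pz\|^2\le\mathbb E\|P(z+s\xi)-Pz\|^2\le\omega^2. \tag{C.4}$$

Smoothing leaves $\mathrm{Id}$ unchanged, so $\|Gz-Nz\|\le2\omega$.

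Take $b=6R$ and
$$\kappa=\big\lceil\max\{10,\ k+1,\ b,\ 2/s,\ 2/\lambda_0,\ 1/\omega\}\big\rceil.$$
Because $m$ enters only through its logarithm, $\kappa=K^{O(1)}$. Condition (a) follows from Lemma 1(i). Condition (b) follows from $\|Gz-z\|\le\gamma(1+3R)+3R\le5R$.

*Step 4: condition (c).* Fix $z,z'$ and put $d=z-z'$. Consider the random vectors
$$x=P(z+s\xi),\qquad x'=P(z'+s\xi),\qquad p=x-x',\qquad q=d-p,\qquad f=F_Ex-F_Ex'.$$
They satisfy $\langle p\mid q\rangle\ge0$ and $\|f\|\le\|p\|\le\|d\|$. Moreover, $Gz-Gz'=\mathbb E(\gamma f+q)$. By (2.2),

$$\langle\gamma f+q\mid d\rangle\ge-\gamma\rho\|d\|\,\|Vx-Vx'\|-\frac{\gamma\varepsilon}8\|d\|^2-\gamma\|d\|\,\|q\|+\|q\|^2. \tag{C.5}$$

Let $B_\xi$ and $B$ be the averages of $DV$ over the segments $[x',x]$ and $[\bar Pz',\bar Pz]$. Then $Vx-Vx'=B_\xi p$ and $Uz-Uz'=B\,\mathbb Ep$. We have $\|B\|\le1$, and (C.4) gives $\mathbb E\|B_\xi-B\|\le\beta\omega$.

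Set $\theta=(\mathbb E\|q\|^2)^{1/2}$. Since $p-\mathbb Ep=\mathbb Eq-q$, we obtain
$$\mathbb E\|Vx-Vx'\|\le\|Uz-Uz'\|+\theta+\beta\omega\|d\|.$$
Take expectations in (C.5), and use $\rho\beta\omega\le\varepsilon/16$ together with
$$\theta^2-\gamma(1+\rho)\|d\|\theta\ge-\frac{\gamma^2(1+\rho)^2}{4}\|d\|^2=-\frac{\gamma\varepsilon}{16}\|d\|^2.$$
This gives
$$\langle Gz-Gz'\mid d\rangle\ge-\gamma\rho\|d\|\,\|Uz-Uz'\|-\frac{\lambda_0}4\|d\|^2.$$
Now add $\lambda\|d\|^2$ for $\lambda\ge\lambda_0$. Since $\gamma\rho\le1$ and $\kappa\ge2/\lambda_0$, the Cauchy–Schwarz inequality yields (c).

*Step 5: recovering $x_j$.* Proposition 3 returns $z$ with $\|Nz+\lambda_0z\|\le3\omega$. With $x=Pz$,
$$Nz+\lambda_0z=\gamma P_ETx+(1+\lambda_0)(z-x).$$
The vector $z-x$ is normal to $C$ at $x$. Hence
$$\langle Tx\mid x-y\rangle\le18R\omega/\gamma\le\sigma/2\qquad(y\in C).$$
Taking $y=0$ and using (2.1) shows that $\|x\|<1$.

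Compute $x_j\in C$ within $\sigma/(30R)$ of $x$ by the Frank–Wolfe method. Then, for all $y\in C$,
$$\langle t_j\mid x_j-y\rangle\le\frac\sigma2+(12R+3)\frac{\sigma}{30R}\le\sigma.$$
The choices $y=0$, $y=x_i$ and $y=\pm Rt_i$ give the three parts of (3.2).

*Step 6: implementing the oracle.* All rounds together need at most $m\kappa^{22(k+1)}$ oracle calls. Implement each by Lemma 1(ii), with fresh samples and failure probability $(2m\kappa^{22(k+1)})^{-1}$. Compute the projections in $N$ by the Frank–Wolfe method. The number of samples and the inverse of the required accuracy are both $K^{O(k+1)}$.

Abort if the resulting budget of $K^{O(k+1)}$ operations is exceeded. With probability at least $1/2$, no oracle call fails, and the preceding steps apply. □

### C.3. Proof of Theorem 5

Proof. Write $\mathbb R^k=\mathbb R\times\mathbb R^d$, so $d\ge10$. For a small $\delta>0$ chosen below, put
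$$p=(2\delta)^{d/2},\qquad T=\lfloor p^{-1/2}/4\rfloor.$$
A uniform point of the unit ball of $\mathbb R^d$ lies within $\delta$ of a given subspace of dimension at most 5 with probability at most $2^{d/2}\delta^{d-5}\le p$. Indeed, the product of the unit balls of $\mathbb R^5$ and $\mathbb R^{d-5}$ lies in $\mathbb B(\sqrt2)$.

*Step 1: a random curve.* Let $\mathsf b$ be the quadratic cardinal B-spline. It is nonnegative, supported on $[0,3]$, at least $1/2$ on $[1,2]$, and has a Lipschitz derivative. It satisfies
$$\sum_{j\in\mathbb Z}\mathsf b(s-j)=1,\qquad\sum_{j\in\mathbb Z}(j+\tfrac32)\mathsf b(s-j)=s.$$

Let $v_2,v_3,\dots$ be independent uniform points of the unit ball of $\mathbb R^d$, and set $v_1=0$. Fix a smooth nondecreasing $\phi\le6$, equal to $s$ on $[0,5]$ and constant on $[7,\infty[$. For $s\in[0,T]$, define
$$\hat\pi(s)=\sum_{j\ge2}\mathsf b(s-j)v_j,\qquad\pi(s)=\Big(\sqrt{\phi(s)^2-\|\hat\pi(s)\|^2},\ \hat\pi(s)\Big).$$
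Then $\pi(s)=(s,0)$ on $[0,2]$ and $\|\pi\|=\phi$, so $\langle\pi\mid\pi'\rangle\ge0$. For an absolute constant $M\ge1$, the map $\pi'$ is bounded by $M$ and is $M$-Lipschitz.

Any two intervals $[l,l+1]$ involve at most six of the random points. Call the curve *good* if, for every such pair, each of these points is at distance at least $\delta$ from the span of the others. This event has probability at least $1-6T^2p\ge5/8$. A good curve satisfies

$$\|\pi(s)-\pi(s')\|\ge a\min\{1,|s-s'|\},\qquad a=\delta/27. \tag{C.6}$$

If $\min\{s,s'\}\le4$, this follows from $\|\pi\|=\phi$. Otherwise it suffices to show that some spline coefficient changes by at least $\min\{1,|s-s'|\}/27$. For $|s-s'|>3$, the two sets of nonzero coefficients are disjoint. For $|s-s'|\le3$, use
$$s-s'=\sum_j(j+\tfrac32-s)\big(\mathsf b(s-j)-\mathsf b(s'-j)\big),$$
which has at most six nonzero terms, each with $|j+\frac32-s|\le\frac92$.

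*Step 2: a vector field.* Put $r=a^2/(16M)$. If $x$ is farther than $4r$ from the curve, set $gx=x$. Otherwise let $s$ be the smallest parameter of a nearest point, and put $q=x-\pi(s)$ and $u=\|q\|/r$. Define
$$gx=q+\theta(u)\pi(s)+\big(\min\{s,1\}\psi(u)-\alpha(u)\big)\pi'(s),$$
where $\alpha,\psi,\theta$ are piecewise linear with the following values.

| $u$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\alpha$ | 1 | 0 | 0 | 0 | 0 |
| $\psi$ | 0 | 0 | 1 | 1 | 0 |
| $\theta$ | 0 | 0 | 0 | 1 | 1 |

Assume that the curve is good. Let $x,x'$ be within $4r$ of the curve and of each other, with nearest parameters $s,s'$. Put $\Delta=\|\pi(s)-\pi(s')\|$. Then $\Delta\le12r<a$, so (C.6) gives $\Delta\ge a|s-s'|$. Adding the two first-order conditions for the nearest points yields
$$\Delta^2\le\|x-x'\|\Delta+4rM|s-s'|^2\le\|x-x'\|\Delta+\Delta^2/4.$$
Thus $\Delta\le2\|x-x'\|$ and $|s-s'|\le2\|x-x'\|/a$. Since $gx=x$ when $u=4$, the field $g$ is globally $\Lambda$-Lipschitz, where $\Lambda$ is an absolute constant times $1/r$. Also, $gx=x$ for $\|x\|\ge7$.

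We next show that

$$\|x-\pi(T)\|>4r\quad\Longrightarrow\quad\|gx\|\ge r/2. \tag{C.7}$$

Outside the tube this holds because $0$ lies on the curve. Inside the tube we have $s<T$. Therefore $\langle q\mid\pi'(s)\rangle\le0$, with equality if $s>0$. Moreover, $\|\pi'(s)\|\ge a\ge r$. There are four cases.

- If $u\le1$, then $\|gx\|^2\ge r^2u^2+(1-u)^2a^2\ge r^2/2$.
- If $1\le u\le2$, or if $2\le u\le3$ and $s\le1$, then $gx-q$ is a multiple of $\pi'(s)$ that vanishes when $s=0$. Hence $\|gx\|\ge\|q\|\ge r$.
- If $2\le u\le3$ and $s\ge1$, then $\langle gx\mid\pi'(s)\rangle\ge\|\pi'(s)\|^2$. Hence $\|gx\|\ge a$.
- If $u\ge3$, then $gx-x$ is a nonnegative multiple of $\pi'(s)$ that vanishes when $s=0$. For $s>0$ we have $\langle x\mid\pi'(s)\rangle\ge0$. Hence $\|gx\|\ge\|x\|\ge\|q\|$.

*Step 3: queries.* Consider an algorithm that makes at most $T-4$ queries to $g$, and regard its output as one more query. In a simulated run, answer query $i$ with the field built from $\pi|_{[0,i+2]}$. The $i$th query point $x_i$ is then independent of all $v_j$ with $j>i$.

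Let $l\ge i+2$. On $[l,l+1]$, the coefficient of $v_{l-1}$ is at least $1/2$. If $x_i$ is within $4r$ of $\pi([l,l+1])$, then $v_{l-1}$ is within $8r\le\delta$ of the span of $v_{l-2}$, $v_l$ and the $\mathbb R^d$-component of $x_i$. This has probability at most $p$.

Outside an event of probability at most $T^2p\le1/16$, no such coincidence occurs. The simulated run then equals the true run, and the output is farther than $4r$ from $\pi(T)$. By (C.7), the probability that the curve is good and the output satisfies $\|gx\|<r/2$ is at most $1/16$. An algorithm that succeeded with probability $1/2$ on every good curve would make this probability at least $5/16$. So no such algorithm exists.

*Step 4: embedding in $\mathcal H$.* Choose a $k$-dimensional subspace $E$ with $\tau P_E\preceq\rho V^*V$, and identify it with $\mathbb R^k$. Set
$$f(y)=\frac{\tau}{14\Lambda}g(14y),\qquad Fx=f(P_Ex)+x-P_Ex.$$
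The map $f$ is $\tau$-Lipschitz, so $F$ is 1-Lipschitz and $(\rho V,\mathrm{Id})$-hypomonotone. We have $\langle f(y)\mid y\rangle\ge0$ for $\|y\|\ge1/2$, and $\|f\|\le1$ on $\mathbb B(1/2)$. These two facts imply (2.1).

If $\|g(14P_Ex)\|\ge r/2$, then $\|Fx\|\ge c_1\tau\delta^4$ for an absolute $c_1>0$. Choose $\delta$ so that $c_1\tau\delta^4=2\varepsilon$. Step 3 gives
$$\mathsf C(\varepsilon)\ge T-3\ge\frac14\Big(\frac{c_1\tau}{32\varepsilon}\Big)^{d/16}-4.$$
Since $d/16\ge k/20$, the theorem follows for a sufficiently small absolute $c$. □

### C.4. Proof of Corollary 6

Proof. Let $\varepsilon\in\,]0,1[$ and suppose that $k=\mathsf N(\varepsilon/16)$ is finite. If $P$ is the corresponding spectral projector, then
$$\rho V^*V\preceq\rho\|V\|^2P+\frac\varepsilon{16}\mathrm{Id}.$$
Thus (2.2) holds with $(\rho,V,\varepsilon)$ replaced by $(\rho\|V\|^2,P,\varepsilon/2)$. Theorem 4 gives
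$$\mathsf C(\varepsilon)\le(2+k+\rho\|V\|^2+2/\varepsilon)^{O(k+1)},$$
which proves all the upper bounds.

If $V$ is not compact, then $\mathsf N(\tau)=\infty$ for some $\tau\in\,]0,1]$. Theorem 5 with $k\to\infty$ then gives $\mathsf C(c\tau/2)=\infty$. If $\operatorname{rank}V\ge k\ge11$, then $\mathsf N(\tau)\ge k$ for some $\tau\in\,]0,1]$. Theorem 5 then gives a lower bound of order $\varepsilon^{-k/20}$. This proves (iii), and (ii) follows by letting $k$ be arbitrarily large. □

## Appendix D. Proofs of Section 4

### D.1. Proof of Corollary 7

Proof. (i) Put $\Sigma=\|F0\|+2LD$ and $\gamma=\varepsilon/(4L\Sigma)$. Let $J=(\mathrm{Id}+\gamma M)^{-1}$ and $M_\gamma=(\mathrm{Id}-J)/\gamma$. The map $F+M_\gamma$ is $(L+1/\gamma)$-Lipschitz and satisfies (4.1). For $\|x\|\ge2D$,
$$\langle M_\gamma x\mid x\rangle\ge\frac{\|x\|^2}{2\gamma}\ge\frac{\Sigma\|x\|^2}{2D}\ge\|Fx\|\,\|x\|.$$
After rescaling, Theorem 4 therefore finds $x\in\mathbb B(2D)$ with $\|Fx+M_\gamma x\|\le\varepsilon/2$.

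Set $y=Jx$ and $u=Fy+M_\gamma x\in Ay$. Since $\|x-y\|=\gamma\|M_\gamma x\|\le\gamma(\Sigma+1)$, we obtain
$$\|u\|\le\varepsilon/2+L\gamma(\Sigma+1)\le\varepsilon.$$

(ii) Put $Q=\rho V^*V$, so that $A+Q$ is maximally monotone. The operator
$$\mathrm{Id}+\gamma A=\gamma(A+Q)+(\mathrm{Id}-\gamma Q)$$
is maximally monotone and $\frac12$-strongly monotone. Hence $J=(\mathrm{Id}+\gamma A)^{-1}$ is defined everywhere and is 2-Lipschitz. The map $F=\mathrm{Id}-J$ is 3-Lipschitz, and $\langle Fz\mid z\rangle\ge0$ for $\|z\|\ge D$.

Write $d=z-z'$ and $f=Fz-Fz'$. Since $Fz/\gamma\in A(Jz)$ and $2\gamma\|Q\|\le1$,
$$\langle f\mid d\rangle\ge\|f\|^2-\gamma\langle Q(d-f)\mid d-f\rangle\ge-2\gamma\langle Qd\mid d\rangle\ge-\|P_{(\ker V)^\perp}d\|^2.$$
After rescaling, Theorem 4 finds $z$ with $\|Fz\|\le\gamma\varepsilon$. Return $(Jz,Fz/\gamma)$. □

### D.2. Proof of Corollary 8

Proof. Rescale $V$ so that $\|V\|\le1$. Write $z=(x,y)$ and let $I^\pm(x,y)=(x,-y)$. Then $F=I^\pm\nabla f$ has the form $Fz=\Phi(Vz,z)$, with
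$$\Phi(t,z)=I^\pm\nabla\ell(z)+I^\pm V^*\nabla\varphi(t).$$
This map is monotone in $z$ and Lipschitz in $t$, so (4.1) holds. Apply Corollary 7(i) with $M=N_{X\times Y}$ and $\beta=0$. □

### D.3. Proof of Theorem 9

Proof. Set $\omega=\mu\varepsilon/(4(1+\rho)(1+\beta))$, $s=\omega/\sqrt n$ and $Gx=\mathbb E\,F(x+s\xi)$. Then $\|Gx-Fx\|\le\omega\le\varepsilon/4$. Condition (b) of Proposition 3 therefore holds with $b=1$ and $\lambda_0=\varepsilon$. Condition (a) holds for $\kappa\ge2/s$.

Fix $x,y$ and put $d=x-y$. Let $B$ and $B_\xi$ be the averages of $DW$ over the segments $[Fy,Fx]$ and $[F(y+s\xi),F(x+s\xi)]$. Then
$$\|B\|\le1,\qquad\langle d\mid Bd\rangle\ge\mu\|d\|^2,\qquad\|B_\xi-B\|\le\beta s\|\xi\|.$$
Moreover,
$$\|V(x+s\xi)-V(y+s\xi)\|^2\le\|d\|\big(\|Vx-Vy\|+\beta s\|\xi\|\,\|d\|\big).$$

Apply (1.2) at $x+s\xi$ and $y+s\xi$, replace $B_\xi$ by $B$, and take expectations. We obtain
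$$\langle d\mid B(Gx-Gy)\rangle\ge-\rho\|d\|\,\|Vx-Vy\|-(1+\rho)\beta\omega\|d\|^2.$$
For $\lambda\ge\varepsilon$, adding $\lambda\langle d\mid Bd\rangle$ gives
$$\frac{\mu\varepsilon}2\|d\|\le\|Gx-Gy+\lambda d\|+\rho\|Vx-Vy\|.$$
Thus (c) holds with $U=V$ for $\kappa\ge4(1+\rho)/(\mu\varepsilon)$.

Take the least admissible $\kappa$ meeting these requirements. Implement the oracle by Lemma 1(ii), with failure probability $\kappa^{-22(k+1)}/2$ per call. With probability at least $1/2$, the search returns $x\in\mathbb B(1)$ with
$$\|Fx\|\le\varepsilon+\omega+1/\kappa\le2\varepsilon$$
within the stated number of operations. □
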